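# The Value of Feedback in Tracking Dynamic Networks under Sampling Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much a network monitor gains by letting its observations decide what it samples next. Links are independent ON-OFF Markov chains with known parameters, started in equilibrium, and performance is discounted tracking accuracy. Under link, node, or subgraph sampling, we show that every adaptive policy with $K$ probes per step is matched on every link by a blind schedule, drawn in advance, with at most $4K$ probes per step and $K/(1-\ln 2)\approx 3.26K$ on discounted average. Without extra probes, a blind schedule keeps a fraction $1-\ln 2$ of the policy's gain over not sampling. None of these constants can be improved. Under node sampling with average degree $d$, feedback adds at most $9/\sqrt d$ to the average accuracy per link, and this order is attained. Finally, we prove a constant-factor guarantee for the extended Whittle's index policy of He, Anandkumar, and Agrawal. With exact maximum coverage and nonnegatively autocorrelated links, its worst-case share of the optimal gain lies between $(1-\ln 2)/2$ and $1-\ln 2$.**

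***Index Terms*—Network tracking, node sampling, adaptivity gap, resource augmentation, Whittle's index.**

## I. Introduction

A monitor that can inspect only a few elements of a changing network must choose where to look. He, Anandkumar, and Agrawal [1] modeled this task with ON-OFF Markov links and proposed index policies for sampling links or nodes. These policies use feedback: the results of one step must reach a central scheduler before the next probes are chosen. The same is true of the myopic policy to which they are compared. A timetable fixed in advance needs no such loop, and its measurements can be processed later.

How much is lost by using a timetable? Can a few extra probes make up for the loss, however heterogeneous the links are? Does the answer depend on the topology? We show that the first two questions have the same exact answer, the constant
$$c:=\frac1{1-\ln2}=3.2588\ldots,$$
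and that the degrees of the network govern the third.

### A. Our Approach & Contributions

Call a schedule *blind* if its probes do not depend on the observations. Its estimates still use them. The *gain* of a policy is its accuracy minus the accuracy attainable without sampling. We bound adaptive gain from above, and blind gain from below, by two functions of the age of the last observation. We then compare the two functions under a change of time scale. The results are as follows.

- *Exact value of feedback:* With the same budget, a blind schedule keeps $1/c$ of the gain of any policy (Theorem 1). With $4$ times the peak budget and $c$ times the average budget, it loses nothing (Theorem 2). Both statements hold link by link, for every discount factor and every collection of probes. The constants are optimal already for identical links (Proposition 1). In particular, four blind probes can always replace one adaptive probe, and three sometimes cannot.

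- *Effect of topology:* Under node sampling with average degree $d$, feedback is worth at most $9/\sqrt d$ per link and step, uniformly in the link parameters and the budget (Theorem 3). The order is tight (Proposition 2).

- *Guarantee for the index policy:* The extended Whittle's index policy of [1], with exact maximum coverage, earns at least $1/(5c)$ of the optimal gain. If the links are nonnegatively autocorrelated, it earns at least $1/(2c)$ (Theorem 4), and no guarantee above $1/c$ is possible (Proposition 3). Greedy coverage changes only the constants.

All results assume independent links, exact observations, and an equilibrium start, as in the simulations of [1]. Theorems 1–3 convert a given policy into a blind one and do not compute an optimal policy. We do not determine the exact worst-case ratio of the index policy.

### B. Related Work

Link sampling is a restless bandit [2]. He et al. [1] proved indexability for discount factors up to $1/2$ and evaluated their node sampling policy by simulation. Chen, Liew, and Shao [3] proved indexability for concave penalties under the average criterion. In the related problem of accessing arms that are ON, Liu and Zhao [4] bounded the performance of Whittle's policy for identical arms. Guha, Munagala, and Shi [5] proved that a thresholded variant is a 2-approximation. Our proof of Theorem 4 borrows their idea of charging both terms of a Lagrangian bound to the policy's reward. Their results do not cover the tracking reward or node sampling.

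Sampling rates for monitoring Markov sources are optimized in [6], and [7] measures the benefit of state-dependent rates numerically. We know of no earlier determination of the worst-case benefit.

Running an adaptive policy on simulated data to obtain a blind one is a device from stochastic probing [8], where the adaptivity gap for monotone submodular objectives is exactly 2 [9]. Our gap is larger, so tracking lies outside that theory. Comparing a simple method with more resources to an optimal method with fewer goes back to [10], [11].

Section II states the model, and Section III proves the two age comparisons. Section IV constructs the blind schedules, and Section V treats node sampling. Section VI gives the worst-case examples, and Section VII concludes.

## II. Problem Formulation

*Notations:* We write $z_+=\max(z,0)$, use $I_{\{\cdot\}}$ for indicators, and set $0^0=1$. Time is $t=0,1,\ldots$. The subscript $e$ is dropped when one link is under discussion.

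### A. Network and Link Dynamics

The base network $G=(V,E)$ has $N$ nodes and $M$ links. The link states $S_e(t)\in\{0,1\}$ are independent stationary Markov chains. A link moves to state 1 with probability $p_{01}$ from state 0 and $p_{11}$ from state 1. Put
$$\lambda=p_{11}-p_{01},\qquad \mu=|\lambda|,\qquad p=\mathbb P[S(t)=1],\qquad q=1-p.$$
We assume $\mu<1$ and $0<p<1$. Exchanging the names of the states leaves $\lambda$ unchanged, so we take $p\le1/2$. The passive belief update is $\mathcal T(x)=p+\lambda(x-p)$. Since $p_{11}=p+q\lambda\ge0$,
$$q\mu\le p\qquad\text{whenever }\lambda<0.\tag{1}$$

### B. Sampling Constraints

A *probe* reveals the current states of a fixed set of links. This set is one link under link sampling and the links at one node under node sampling. Unless stated otherwise, the collection of available probes is arbitrary.

A policy has *budget* $K$ if it uses at most $K$ probes in every step. If it uses $n(t)$ probes in step $t$, its *average budget* is $(1-\beta)\sum_t\beta^t\,\mathbb E n(t)$, where $\beta\in(0,1)$ is the discount factor. Policies may be randomized. A policy is *blind* if its sequence of probes is independent of the link states.

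### C. Accuracy and Gain

Let $U(t)$ indicate that the link is observed in step $t$. Let $X(t)$ and $Y(t)$ be the conditional probabilities of $S(t)=1$ before and after that step's probes. Then $X(0)=p$ and $X(t+1)=\mathcal T(Y(t))$. Also $Y(t)=S(t)$ if $U(t)=1$, and $Y(t)=X(t)$ otherwise.

Let $A=A(t)$ be the age of the latest observation. Then
$$Y(t)=p+\lambda^{A}\big(S(t-A)-p\big),\tag{2}$$
with $A=\infty$ and $Y(t)=p$ if there has been no observation.

Put $r(y)=(2y-1)_+$. Because $\mathbb EY(t)=p$, the maximum a posteriori estimate is correct with probability $\mathbb E\max(Y(t),1-Y(t))=q+\mathbb E\,r(Y(t))$. The discounted accuracy on link $e$ is therefore
$$R_e(\pi)=\frac{q_e}{1-\beta}+\Gamma_e(\pi),\qquad \Gamma_e(\pi):=\sum_{t\ge0}\beta^t\,\mathbb E\,r(Y_e(t)).$$
The total $R=\sum_eR_e$ is the objective of [1], and $\Gamma=\sum_e\Gamma_e$ is the *gain*.

## III. Preliminaries

### A. Bounding the Gain by the Age

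Define two nonincreasing functions of the age, both zero at $a=\infty$:
$$\varphi(a)=\mu^{2\lfloor a/2\rfloor},\qquad \psi(a)=(2\mu^a-1)_+.$$

**Lemma 1:** Every policy satisfies $\mathbb E\,r(Y(t))\le p\,\mathbb E\varphi(A(t))$. Every blind policy satisfies $\mathbb E\,r(Y(t))\ge p\,\mathbb E\psi(A(t))$.

*Proof:* Let
$$\omega(y)=\frac pq\,(y-p)_++(p-y)_+ .\tag{3}$$
By convexity, $r(y)\le (y-p)_+/q=(y-p)+\omega(y)$. Hence $\mathbb E\,r(Y)\le\mathbb E\,\omega(Y)$. Write $z=\mu^A$.

If $\lambda^A\ge0$, then $Y-p\in\{qz,-pz\}$, so $\omega(Y)=pz$ whichever state was seen. Otherwise $A$ is odd and $Y-p\in\{-qz,pz\}$, so $\omega(Y)\le qz\le p\mu^{A-1}$ by (1). This proves the first claim.

For a blind policy, condition on $A=a$. The last observation is then 1 with probability $p$, and we may assume $z=\mu^a\ge1/2$. If $\lambda^a\ge0$, the conditional mean of $r(Y)$ is at least $p\,r(p+qz)\ge p(2z-1)$.

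If $\lambda^a<0$, it is at least $q(2p(1+z)-1)$. Here $1/2\le z\le p/q$ by (1), so $p\ge1/3$. The difference
$$q(2p(1+z)-1)-p(2z-1)$$
decreases in $z$, and at $z=p/q$ it equals $(1-2p)(3p-1)/q\ge0$. ∎

### B. Comparing the Two Bounds

**Lemma 2:** For every $\tau\in[0,\infty]$ and every bounded nonincreasing $w\ge0$,
$$\int_0^\tau w(u)\,\varphi(\lfloor u\rfloor)\,du\le\int_0^\tau w(u)\,\psi(\lfloor u/c\rfloor)\,du.\tag{4}$$
Moreover, for every $n\in\{1,2,\ldots,\infty\}$,
$$\sum_{0\le a<n}\beta^a\varphi(a)\le c\sum_{0\le a<n}\beta^a\psi(a).\tag{5}$$

*Proof:* We first show that, for $0\le\theta\le1$,
$$\sum_{a\ge0}(\varphi(a)-\theta)_+\le c\sum_{a\ge0}(\psi(a)-\theta)_+.\tag{6}$$
This is immediate if $\theta=1$ or $\mu=0$. Otherwise write $\mu=e^{-\gamma}$ and $y=1-\theta$, and let
$$k_y(u)=\Big(1-\frac{1-e^{-\gamma u}}{y}\Big)_+ .$$
This function is convex, nonincreasing, and log-concave on its support, with $k_y(0)=1$. After division by $y$, (6) reads
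$$2\sum_{j\ge0}k_y(2j)\le c\sum_{a\ge0}k_{y/2}(a).\tag{7}$$

The substitution $v=1-e^{-\gamma u}$ gives
$$\gamma\int_0^\infty k_y=\int_0^y\frac{1-v/y}{1-v}\,dv=\sum_{n\ge1}\frac{y^n}{n(n+1)}=:P(y).$$
The ratio $P(y/2)/P(y)$ is the mean of $2^{-n}$ under weights proportional to $y^n/(n(n+1))$. These weights increase stochastically with $y$. The ratio is thus at least $P(1/2)/P(1)=1-\ln2$.

The trapezoid inequality for convex functions gives $\sum_ak_{y/2}(a)\ge\frac12+\int_0^\infty k_{y/2}$. So the right side of (7) is at least $c/2+\int_0^\infty k_y$. It is also at least $c$. There are two cases.

- If $k_y(1)\ge1/2$, the midpoint inequality bounds the left side of (7) by $2+\int_1^\infty k_y\le\frac32+\int_0^\infty k_y$.
- If $k_y(1)<1/2$, log-concavity gives $k_y(2j)\le4^{-j}$, so the left side is at most $8/3$.

Since $c>3$, (7) holds in both cases.

The rest is the usual majorization argument. Put $f(u)=\varphi(\lfloor u\rfloor)$ and $g(u)=\psi(\lfloor u/c\rfloor)$. For finite $\tau$ and $\theta=g(\tau)$, (6) gives
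$$\int_0^\tau f\le\theta\tau+\int_0^\infty(f-\theta)_+\le\theta\tau+\int_0^\infty(g-\theta)_+=\int_0^\tau g.$$
In particular, $\sum_{a<n}\varphi(a)\le\int_0^{cn}g=c\sum_{a<n}\psi(a)$. A nonnegative nonincreasing weight is a positive mixture of indicators of initial intervals, so (4) and (5) follow. ∎

## IV. Network Tracking without Feedback

### A. Blind Sampling with the Same Budget

The *dry run* of a policy $\pi$ simulates an independent copy of the network, runs $\pi$ on the copy, and sends the resulting probes to the real network. It is blind, and its ages have the same joint law as those of $\pi$.

**Theorem 1:** The dry run $\sigma$ of any policy $\pi$ has the same budget as $\pi$ and satisfies $\Gamma_e(\sigma)\ge(1-\ln2)\,\Gamma_e(\pi)$ for every link $e$.

*Proof:* Split time at the observations of $e$ and apply (5) to each interval that starts with one. On every sample path,
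$$\sum_t\beta^t\varphi(A(t))\le c\sum_t\beta^t\psi(A(t)).$$
Take expectations and use both parts of Lemma 1. ∎

### B. Blind Sampling with a Larger Budget

Inequality (4) suggests playing the dry run $c$ times faster. Two corrections are needed. Acceleration changes the effective discount factor, which we repair by random restarts. It also causes rounding, which we handle with a random phase. Algorithm 1 combines the two.

---

**Algorithm 1** Accelerated Dry Run

**Require:** A policy $\pi$ with budget $K$, the link parameters, and $\beta$.

**Ensure:** A blind schedule $\sigma$.

1. Set $b=\beta^{1/c}$. Draw $\xi\in(0,1]$ with density proportional to $\beta^\xi$.
2. Run $\pi$ on a simulated network in virtual steps $s=0,1,\ldots$. After each virtual step, independently with probability $1-\beta/b$, restart $\pi$ on a fresh simulated network.
3. In real step $t$, issue the probes of all virtual steps $s\ge0$ with $c(t-1+\xi)\le s<c(t+\xi)$.

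---

**Theorem 2:** For any policy $\pi$ with budget $K$, the schedule $\sigma$ of Algorithm 1 has budget $4K$ and average budget at most $cK$. It satisfies $R_e(\sigma)\ge R_e(\pi)$ for every link $e$.

*Proof:* Let $D$ be an independent random time with $\mathbb P[D=t]=(1-\beta)\beta^t$. For any policy, $(1-\beta)\Gamma_e=\mathbb E\,r(Y_e(D))$. The variable $Z=c(D+\xi)$ is exponential, with $\mathbb P[Z>z]=b^z$.

Let $t(s)$ be the real step in which virtual step $s$ is issued. By line 3, $t(s)\le D$ if and only if $s<Z$, and in that case
$$D-t(s)=\lfloor(Z-s)/c\rfloor\quad\text{almost surely}.\tag{8}$$

*Budget.* An interval of length $c<4$ contains at most four integers. The average budget is at most
$$K(1-\beta)\sum_s\mathbb E\beta^{t(s)}=K(1-\beta)\sum_s\mathbb P[Z>s]=K\,\frac{1-b^c}{1-b}\le cK.$$

*Restarts.* Fix a link, and let $A'(s)$ be its age in the virtual schedule. At virtual step $\lfloor Z\rfloor$, the clock of the current run of $\pi$ is at least $n$ with probability $b^n(\beta/b)^n=\beta^n$. This clock therefore has the law of $D$, and it is independent of the simulated runs. Probes from earlier runs can only lower the age. Hence
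$$\mathbb E\varphi(A'(\lfloor Z\rfloor))\ge\mathbb E\varphi(A^\pi(D)).\tag{9}$$

*Acceleration.* Condition on the virtual schedule, which is independent of $Z$. Let $s_1<s_2<\cdots$ be the virtual steps that observe the link, followed by $\infty$ if there are finitely many. On $s_i<Z<s_{i+1}$, (8) gives
$$A'(\lfloor Z\rfloor)=\lfloor Z-s_i\rfloor,\qquad A^\sigma(D)=\lfloor(Z-s_i)/c\rfloor.$$
On $Z<s_1$ both ages are infinite. The density of $Z$ is decreasing, so (4) applies on each interval and yields
$$\mathbb E\psi(A^\sigma(D))\ge\mathbb E\varphi(A'(\lfloor Z\rfloor)).\tag{10}$$
Lemma 1, (10), and (9) give $\Gamma_e(\sigma)\ge\Gamma_e(\pi)$. ∎

*Remarks:* By averaging, some deterministic timetable with budget $4K$ has total accuracy at least that of the optimal policy with budget $K$. Theorem 2 does not depend on a baseline, so it applies equally to the discounted number of errors, however small that is.

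## V. Network Tracking under Node Sampling

### A. Effect of the Degrees

A node probe observes many links at once and cannot be timed to suit each of them. To quantify this, we use three standard facts. Here the $\varepsilon_i$ are independent uniform signs, and $a$ ranges over a finite set.

- *Symmetrization* [12]: for independent bounded random functions $F_i$,
$$\mathbb E\max_a\sum_i\big(F_i(a)-\mathbb EF_i(a)\big)\le2\,\mathbb E\max_a\sum_i\varepsilon_iF_i(a).$$
- *Contraction* [13, Lemma 26.9]: for real numbers $z_i(a)$ and 1-Lipschitz functions $h_i$,
$$\mathbb E\max_a\sum_i\varepsilon_ih_i(z_i(a))\le\mathbb E\max_a\sum_i\varepsilon_iz_i(a).$$
- *Lévy's inequality* [12]: for real numbers $\nu_i$,
$$\mathbb E\max_{k\ge0}\sum_{i\le k}\varepsilon_i\nu_i\le\mathbb E\Big|\sum_i\varepsilon_i\nu_i\Big|\le\Big(\sum_i\nu_i^2\Big)^{1/2}.$$

**Theorem 3:** Consider node sampling on a network with degrees $d_v$ and average degree $d=2M/N$. For any budget, the dry run $\sigma$ of any policy $\pi$ satisfies
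$$(1-\beta)\big(R(\pi)-R(\sigma)\big)\le2\sqrt5\sum_{v\in V}\sqrt{d_v}\le\frac{9M}{\sqrt d}.$$

*Proof:* We bound the difference in accuracy at each fixed $t$. Extend the stationary chains to negative times. For a link $e$, put
$$y_k=p+\lambda^k(S(t-k)-p),\qquad F_e(k)=\max(y_k,1-y_k)-q,\qquad F_e(\infty)=0.$$

If the nodes have ages $\mathbf a=(a_v)\in\{0,\ldots,t,\infty\}^V$, then link $uv$ has age $a_u\wedge a_v$. The vector $\mathbf a$ has the same law under $\pi$ and $\sigma$, and under $\sigma$ it is independent of the $F_e$. By (2) and symmetrization, the difference is at most
$$\mathbb E\max_{\mathbf a}\sum_{e=uv}(F_e-\mathbb EF_e)(a_u\wedge a_v)\le2\,\mathbb E\max_{\mathbf a}\sum_{e=uv}\varepsilon_eF_e(a_u\wedge a_v).\tag{11}$$

Let $\nu_e=\sum_{k\ge0}|F_e(k)-F_e(k+1)|$. Then $\nu_e\le\sum_k\mu^k\zeta_k$, where
$$\zeta_k=|S(t-k)-\mathcal T(S(t-k-1))|.$$
Given the states before time $t-k$, the first two moments of $\zeta_k$ are $2x(1-x)$ and $x(1-x)$ for some $x\in\{p_{01},p_{11}\}$. Since $|p_{11}-p_{01}|=\mu$, we have $x(1-x)\le1-\mu$. Therefore
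$$\mathbb E\nu_e^2\le(1-\mu)\sum_k\mu^{2k}+4(1-\mu)^2\Big(\sum_k\mu^k\Big)^2\le5.\tag{12}$$

Now condition on the chains and discard the links with $\nu_e=0$. Draw independent thresholds $\theta_e$, equal to $k$ with probability $|F_e(k)-F_e(k+1)|/\nu_e$. Then $F_e(a)$ is the mean of $\pm\nu_eI_{\{a\le\theta_e\}}$, with a sign determined by $\theta_e$. By Jensen's inequality we may move this mean outside the maximum in (11), and then absorb the signs into the $\varepsilon_e$.

Next,
$$\nu_eI_{\{a_u\wedge a_v\le\theta_e\}}=\min\big(\nu_e,\ \nu_eI_{\{a_u\le\theta_e\}}+\nu_eI_{\{a_v\le\theta_e\}}\big).$$
Contraction removes the minimum, after which the maximum separates over nodes. Thus (11) is at most
$$2\sum_v\mathbb E\max_{a}\sum_{e\ni v}\varepsilon_e\nu_eI_{\{a\le\theta_e\}}.$$
Order the links at $v$ by decreasing $\theta_e$. The inner sums are then partial sums, so Lévy's inequality and (12) bound the expected maximum by $\sqrt{5d_v}$. Finally, $\sum_v\sqrt{d_v}\le N\sqrt d=2M/\sqrt d$. ∎

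### B. Guarantee for the Extended Whittle's Index Policy

*1) The Policy:* For a function $f$ on $[0,1]$, write
$$Jf(x)=xf(1)+(1-x)f(0)-f(x),\qquad f^*(x)=\sum_{k\ge0}\beta^kf(\mathcal T^kx).$$
Also put $\eta(x)=\min(x,1-x)$ and $\Lambda=1/(1-\beta\mu)$.

If each observation of a link costs $m\ge0$, its optimal net gain $V_m$ satisfies
$$V_m=\max(Q_m,\ \ell_m-m),\qquad Q_m=r+\beta V_m\circ\mathcal T,\tag{13}$$
where $\ell_m(x)=xQ_m(1)+(1-x)Q_m(0)$. This is equivalent to the problem with subsidy $m$ in [1]. The Whittle's index is
$$W(x)=\min\{m\ge0:JQ_m(x)\le m\}.$$
This definition does not require indexability. By continuity, $JQ_m(x)=m$ at $m=W(x)$.

The extended policy $\pi^W$ [1, Algorithm 2] chooses $K$ probes to maximize the sum of the indices $W_e(X_e(t))$ over the links they cover. We allow it to reach only a fraction $1/\alpha$ of the maximum. Exact coverage has $\alpha=1$, and greedy coverage has $\alpha=\mathrm e/(\mathrm e-1)$.

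*2) Accounting for the Gain:* The next lemma assigns the gain to individual observations.

**Lemma 3:** For every policy and every continuous $f$ with $f(p)=0$,
$$\sum_t\beta^t\,\mathbb Ef(Y(t))=\sum_t\beta^t\,\mathbb E\big[U(t)\,Jf^*(X(t))\big].\tag{14}$$
Moreover,
$$Jr^*(x)\ge2\eta(x)\,Jr^*(1/2)\ge\Lambda\eta(x)/c.\tag{15}$$

*Proof:* We have $\mathbb Ef^*(Y(t))=\mathbb Ef^*(X(t))+\mathbb E[U(t)Jf^*(X(t))]$ and $f^*(Y(t))=f(Y(t))+\beta f^*(X(t+1))$. Multiply by $\beta^t$ and sum, using $f^*(p)=0$, to get (14).

The function $Jr^*$ is concave and vanishes at 0 and 1, which gives the first inequality in (15). Let $\delta=1-2p$. The image of $[0,1]$ under $\mathcal T^k$ has length $\mu^k$ and midpoint $\frac12-\frac\delta2(1-\lambda^k)$. Hence
$$2J(r\circ\mathcal T^k)(1/2)=\big(\mu^k-\delta(1-\lambda^k)\big)_+.$$
We claim $\delta(1-\lambda^k)\le1-\mu^k$. This is clear if $\lambda^k\ge0$. Otherwise (1) gives $\delta\le\frac{1-\mu}{1+\mu}\le\frac{1-\mu^k}{1+\mu^k}$. Thus $2Jr^*(1/2)\ge\sum_k\beta^k\psi(k)$, which is at least $\Lambda/c$ by (5). ∎

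*3) Bounding the Index:* We need to control both the index and the value of a link when the index is charged as a price.

**Lemma 4:** Let $m=W(x)$ and $v=(1-\beta)V_m(p)$.

(a) If $\lambda\ge0$, then $m\le c\,Jr^*(x)$ and $v\le\omega(x)$, with $\omega$ as in (3).

(b) If $\lambda<0$, then $m\le2c\,Jr^*(x)$ and $v\le3|x-p|$.

*Proof:* Write $Q=Q_m$ and $\ell=\ell_m$. The slope $s$ of $\ell$ lies between the extreme slopes of $Q$. Value iteration in (13) therefore shows that $Q$ is convex, that its slopes differ by at most $2\Lambda$, and that it is nondecreasing when $\lambda\ge0$. In particular, $JQ$ is $2\Lambda$-Lipschitz.

Let $B=V_m-\ell+m=(m-JQ)_+$. It is convex and nonnegative, with $B(0)=B(1)=m$ and $B(x)=0$. Put
$$\kappa=(1-\beta\lambda)s,\qquad v'=(1-\beta)(\ell(p)-m),\qquad f(y)=r(y)-\kappa(y-p)-v'.$$
Equation (13) at $p$ gives $v=(v')_+$. Substitution in (13) also gives $m-JQ(y)=f(y)+\beta B(\mathcal Ty)$. Consequently,
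$$B(y)=\sup_{n\ge0}\sum_{0\le k<n}\beta^kf(\mathcal T^ky),\tag{16}$$
$$f(x)+\beta B(\mathcal Tx)=0,\tag{17}$$
$$f(0)+\beta B(\mathcal T0)=f(1)+\beta B(\mathcal T1).\tag{18}$$

*Part (a).* Here $\kappa\ge0$. For $z\in[0,1]$ let
$$\Delta(z)=f(p+qz)-f(p-pz)=r(p+qz)-\kappa z.$$
This function is convex, with $\Delta(0)=0$ and $\Delta(1)=1-\kappa$. Also $\Delta(\lambda^k)=f(\mathcal T^k1)-f(\mathcal T^k0)$. If $\kappa>1$, then $\Delta\le0$, so $B(\mathcal T1)\le B(\mathcal T0)$ by (16), while $f(1)<f(0)$. This contradicts (18). Hence $\kappa\le1$, that is, $s\le\Lambda$.

For $x\le1/2$, monotonicity of $Q$ and (15) give $m=JQ(x)\le sx\le\Lambda x\le c\,Jr^*(x)$.

For $x>1/2$, note that $B$ is nonincreasing on $[0,x]$. Subtracting (17) from $f(y)+\beta B(\mathcal Ty)$ shows that, for $y\ge x$,
$$B(y)\le2(y-x)+\beta B(\mathcal Ty)\,I_{\{\mathcal Ty\ge x\}}.$$
Iterate from $y=1$ and use $(y-x)_+\le(1-x)r(y)$. This gives $m\le2(1-x)r^*(1)$. Since $r^*(0)=r^*(1/2)=0$, we have $r^*(1)=2Jr^*(1/2)$. So $m\le2Jr^*(x)$ by (15).

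To bound $v$, assume $v>0$. Then $B(p)=0$, so $B$ vanishes between $p$ and $x$, and (17) gives $f(x)=0$. If $x\le p$, then $v=\kappa(p-x)\le\omega(x)$. If $x=p+qz$ with $z>0$, then $v=\Delta(z)+\kappa pz$ and $\omega(x)=pz$. It suffices to show $\Delta(z)\le0$.

Suppose $\Delta(z)>0$. When $\lambda^k\ge z$, convexity gives $f(\mathcal T^k0)<f(\mathcal T^k1)$. When $\lambda^k<z$, we have $f(\mathcal T^k0)=\kappa p\lambda^k-v<0$. Thus $f(0)<f(1)$, and $B(\mathcal T0)\le B(\mathcal T1)$ by (16). This again contradicts (18).

*Part (b).* We have $m=JQ(x)\le2\Lambda\eta(x)\le2c\,Jr^*(x)$. Next, $(1-\mathcal T0)+\mathcal T1=1-\mu$ and $B(0)=B(1)$. So (18) gives
$$|1-\kappa|\le|B(\mathcal T0)-B(\mathcal T1)|\le2\Lambda(1-\mu)\le2.$$
Hence $f$ is 3-Lipschitz, with $f(p)=-v'$. If $v'>3|x-p|$, then $f<0$ along the whole orbit of $x$. By (16), $B(\mathcal Tx)=0$, contradicting (17). ∎

*4) The Guarantee:* We now price each link at the average of its indices along the policy's own trajectory.

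**Theorem 4:** For any collection of probes and any policy $\pi$ with budget $K$,
$$\Gamma(\pi)\le(3+2\alpha)\,c\,\Gamma(\pi^W).$$
If $p_{11}^e\ge p_{01}^e$ for every link, then $\Gamma(\pi)\le(1+\alpha)\,c\,\Gamma(\pi^W)$.

*Proof:* All expectations refer to $\pi^W$. For a link, let $W(t)=W(X(t))$ and $\Omega=\sum_t\beta^t\,\mathbb E[U(t)\eta(X(t))]$. Lemma 3 gives $\Lambda\Omega\le c\,\Gamma_e(\pi^W)$.

If $\lambda\ge0$, then $J\omega^*(x)=\Lambda\min(x,p(1-x)/q)\le\Lambda\eta(x)$. By Jensen's inequality and (14),
$$\sum_t\beta^t\,\mathbb E\,\omega(X(t))\le\sum_t\beta^t\,\mathbb E\,\omega(Y(t))\le\Lambda\Omega.$$
If $\lambda<0$, take $f(y)=|y-p|$, for which $Jf^*\le2q\Lambda\eta$. By (14) and (1),
$$3\sum_t\beta^t\,\mathbb E|X(t)-p|\le3\mu\sum_t\beta^t\,\mathbb E|Y(t)-p|\le6q\mu\Lambda\Omega\le3\Lambda\Omega.$$
Lemma 4 and (14) now give
$$(1-\beta)\sum_t\beta^t\,\mathbb EV_{W(t)}(p)\le c_1\Gamma_e(\pi^W),\qquad\sum_t\beta^t\,\mathbb E[U(t)W(t)]\le c_2\Gamma_e(\pi^W).\tag{19}$$
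Here $(c_1,c_2)=(c,c)$ if all links have $\lambda\ge0$, and $(c_1,c_2)=(3c,2c)$ in general.

Set $\bar m_e=(1-\beta)\sum_t\beta^t\,\mathbb EW_e(t)$. Let $C(\mathbf m)$ be the largest total weight that $K$ probes can cover when link $e$ has weight $m_e$. Charging $\pi$ the price $\bar m_e$ for each observation of $e$ shows that
$$\Gamma(\pi)\le\sum_eV^{(e)}_{\bar m_e}(p_e)+\frac{C(\bar{\mathbf m})}{1-\beta}.\tag{20}$$
Both $V_m(p)$ and $C(\mathbf m)$ are convex in the prices. Also $C(\mathbf W(t))\le\alpha\sum_eU_e(t)W_e(t)$ by the definition of $\pi^W$. Jensen's inequality and (19) bound (20) by $(c_1+\alpha c_2)\Gamma(\pi^W)$. ∎

*Remarks:* The node sampling bound of [1, Eq. (37)], minus the accuracy without sampling, is the minimum over prices of (20) with $C$ replaced by the sum of the $K$ largest weighted degrees. That sum is at most $2C$. The bound therefore overestimates the optimal gain by a factor of at most $7c$, and at most $3c$ when all $\lambda\ge0$.

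## VI. Worst-Case Studies

For a link with $\lambda>0$, put
$$h=r^*(1),\qquad\rho=(1-\beta q\lambda)\,h.$$
As $p\to0$ and $\beta\to1$, $\rho$ tends to $(1-\lambda)\sum_a(2\lambda^a-1)_+$. As $\lambda\to1$, this in turn tends to
$$\int_0^\infty(2\mathrm e^{-u}-1)_+\,du=1-\ln2.$$
Thus $\rho$ can be made arbitrarily close to $1/c$. Such links are rarely ON, but stay ON for many steps.

### A. Optimality of the Constants

**Proposition 1:** For every $c'\in(0,c)$ and $K\ge1$, there are a discount factor, a network of identical links, and a link sampling policy $\pi$ with budget $K$ such that every blind schedule $\sigma$ with average budget $K'>0$ satisfies
$$\Gamma(\sigma)<\frac{K'}{c'K}\,\Gamma(\pi).$$
The same holds for node sampling. Hence the constants $1-\ln2$, $c$, and the integer $4$ in Theorems 1 and 2 are optimal.

*Proof:* Choose parameters with $\rho<1/c'$. Let $G$ be a matching, so that link and node sampling coincide. A blind observation at time $t$ finds its link ON with probability $p$. It then earns at most $\beta^th$ before the next observation of that link, and otherwise it earns nothing. Hence $\Gamma(\sigma)\le K'ph/(1-\beta)$.

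Give each of the $K$ probes of $\pi$ its own $n$ links. A probe stays on a link while it is ON and moves to an unused link after seeing OFF. For $t<n$, the probability $y_t$ that it sees ON obeys $y_0=p$ and
$$y_t=p_{11}y_{t-1}+p(1-y_{t-1})=p+q\lambda y_{t-1}.$$
Therefore
$$\Gamma(\pi)\ge K\sum_{t<n}\beta^ty_t\ \longrightarrow\ \frac{Kp}{(1-\beta)(1-\beta q\lambda)}=\frac{Kph}{(1-\beta)\rho}\qquad(n\to\infty).$$
Take $n$ large. ∎

### B. Optimality of the Dependence on the Degree

**Proposition 2:** Let $G$ be any $d$-regular bipartite graph with $2K$ nodes on each side, and let all links have $p_{01}=1/4$ and $p_{11}=1/2$. Under node sampling with budget $K$, some policy $\pi$ satisfies
$$(1-\beta)\big(R(\pi)-R(\sigma)\big)\ge\frac{\beta M}{120\sqrt d}$$
for every blind $\sigma$ with the same budget.

*Proof:* Here $p=1/3$, and the belief of an unobserved link never exceeds $1/2$. The gain in a step is therefore the expected number of links observed ON. For a blind schedule this is at most $Kd/3$.

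Pair the nodes of one side. At even steps, probe the first node of each pair and count its ON links, $L\sim\mathrm{Bin}(d,1/3)$. At the next step, probe it again if $L>d/3$, and probe its partner otherwise. With $\bar L=L-d/3$, each pair gains $d/3$ at even steps and $d/3+\frac14\mathbb E\bar L_+$ at odd steps.

Since $\mathbb E\bar L^2=2d/9$ and $\mathbb E\bar L^4\le3(\mathbb E\bar L^2)^2$, Hölder's inequality gives $2\,\mathbb E\bar L_+=\mathbb E|\bar L|\ge\sqrt{2d/27}$. As $M=2Kd$, the advantage at each odd step is at least $M/(60\sqrt d)$. The odd steps carry normalized weight $\beta/(1+\beta)\ge\beta/2$. ∎

### C. A Limit on the Index Policy

The index of a rarely active link includes the value of following that link once it is found ON. At a node of high degree, the policy cannot collect this value.

**Proposition 3:** For every $\epsilon>0$, there are a discount factor and a forest with $p^e_{11}\ge p^e_{01}$ on all links such that, under node sampling with $K=1$,
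$$\Gamma(\pi^W)\le(1-\ln2+\epsilon)\,\Gamma(\sigma)$$
for some blind $\sigma$ with budget 1 and positive gain. This holds for both exact and greedy coverage.

*Proof:* Fix parameters with $\rho<1-\ln2+\epsilon$, and let $w=W(p)$. At price $w$, passivity is optimal at $p$, so $V_w(p)=0$. Observing a link until it is first seen OFF gains $p/(1-\beta p_{11})$ and uses $1+\beta p/(1-\beta p_{11})$ discounted observations. Its net gain cannot be positive, so
$$w\ge\frac{p}{1-\beta q\lambda}=\frac{ph}\rho.$$

Take $n$ stars with $d$ such links each. Add one star with $d'=\lceil2dw\rceil-1$ links having $p_{01}=p_{11}=1/2$, and hence index $1/2$. Always probing the center of this last star gives $(1-\beta)\Gamma(\sigma)=d'/2\ge dw-1/2$.

For $K=1$, greedy coverage is exact. In each of the first $n$ steps, one of the first $n$ stars is untouched and has total index $dw>d'/2$. So $\pi^W$ probes within these stars. For their links, $Jr^*(x)\le hx$.

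By (14), such a step contributes at most $h$ times the expected number of ON links in the chosen star, before discounting. The expected maximum of the $n$ counts is at most $dp+\sqrt{nd}$, since each has mean $dp$ and variance at most $d$. Each later step contributes $O(d)$, uniformly in $n$. Thus
$$(1-\beta)\Gamma(\pi^W)\le h\big(dp+\sqrt{nd}\big)+O(\beta^nd).$$
Letting $d\to\infty$ and then $n\to\infty$ bounds the limiting ratio by $ph/w\le\rho$. ∎

## VII. Conclusion

For independent ON-OFF links started in equilibrium, feedback is worth a factor of exactly $1/(1-\ln2)$ in the worst case, whether measured in gain or in average budget. Under node sampling, its worst-case value per link has order $1/\sqrt d$. For nonnegatively autocorrelated links and exact coverage, the same constant determines the worst case of the extended Whittle's index policy to within a factor of two. Closing that factor remains open, as does the value of feedback when links are correlated or observations are noisy.

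## References

[1] T. He, A. Anandkumar, and D. Agrawal, "Index-Based Sampling Policies for Tracking Dynamic Networks under Sampling Constraints," in *Proc. IEEE INFOCOM*, 2011.

[2] P. Whittle, "Restless Bandits: Activity Allocation in a Changing World," *Journal of Applied Probability*, vol. 25, 1988.

[3] G. Chen, S. C. Liew, and Y. Shao, "Uncertainty-of-Information Scheduling: A Restless Multi-armed Bandit Framework," *IEEE Trans. on Information Theory*, 2022, arXiv:2102.06384.

[4] K. Liu and Q. Zhao, "Indexability of Restless Bandit Problems and Optimality of Whittle's Index for Dynamic Multichannel Access," *IEEE Trans. on Information Theory*, vol. 56, no. 11, 2010.

[5] S. Guha, K. Munagala, and P. Shi, "Approximation Algorithms for Restless Bandit Problems," *Journal of the ACM*, vol. 58, 2010, arXiv:0711.3861.

[6] N. Akar and S. Ulukus, "Query-Based Sampling of Heterogeneous CTMCs: Modeling and Optimization with Binary Freshness," arXiv:2310.02223, 2023.

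[7] S. Liyanaarachchi, S. Ulukus, and N. Akar, "Beyond Martingale Estimators: Structured Estimators for Maximizing Information Freshness in Query-Based Update Systems," arXiv:2601.22098, 2026.

[8] A. Gupta, V. Nagarajan, and S. Singla, "Algorithms and Adaptivity Gaps for Stochastic Probing," in *Proc. ACM-SIAM SODA*, 2016.

[9] D. Bradac, S. Singla, and G. Zuzic, "(Near) Optimal Adaptivity Gaps for Stochastic Multi-Value Probing," arXiv:1902.01461, 2019.

[10] J. Bulow and P. Klemperer, "Auctions versus Negotiations," *American Economic Review*, vol. 86, 1996.

[11] B. Kalyanasundaram and K. Pruhs, "Speed Is as Powerful as Clairvoyance," *Journal of the ACM*, vol. 47, 2000.

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[13] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.
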